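\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Solve}{Solve}
\allowdisplaybreaks

\title{\bfseries Optimal complexity of a projection algorithm with a growing level rule for quasimonotone mixed variational inequalities}
\author{Claude}
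\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This article studies mixed variational inequalities in a Hilbert space with a quasimonotone $L$-Lipschitz operator and an arbitrary convex term whose domain has diameter at most $D$. No condition linking the operator to the convex term is imposed, so a Minty solution need not exist. We propose a projection algorithm that works on a growing family of sublevel sets. Up to logarithmic factors, it reaches residual $\varepsilon$ after $\min\{K^2,\kappa K,\kappa^3\}$ evaluations of the operator, where $K=LD/\varepsilon$, $\kappa=L/\mu$, and $\mu\geq0$ is the strong convexity modulus of the convex term. We prove a matching lower bound for all deterministic algorithms in each of the three regimes. The corresponding complexity for monotone operators is $\min\{K,\kappa\}$. As an application, we determine the cost of one proximal point step for a quasimonotone variational inequality.
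\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47J20, 49J40, 65K15, 65Y20, 90C60.

\section{Introduction}
Let $\HH$ be a real Hilbert space, let $\A:\HH\to\HH$ be $L$-Lipschitz continuous, and let $g:\HH\to\RR\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The mixed variational inequality problem (MVIP) asks for $p^*\in\dom g$ such that
\begin{equation}\label{mvi}
\ip{\A p^*}{p-p^*}+g(p)-g(p^*)\geq0\quad\forall p\in\HH .
\end{equation}
When $g$ is the indicator of a closed convex set $\CC$, this is the usual variational inequality problem (VIP). We call $p$ an \emph{$\varepsilon$-solution} if $\dist(0,\A p+\partial g(p))\leq\varepsilon$. If $\dom g$ has diameter at most $D$ and $g$ is $\mu$-strongly convex with $0\leq\mu\leq L$, we write
\[
K=LD/\varepsilon,\qquad \kappa=L/\mu\in[1,\infty].
\]

For monotone $\A$, problem (\ref{mvi}) is well understood. It is solved by the method of Tseng \cite{tseng} and by the forward-reflected-backward method of Malitsky and Tam \cite{mt},
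\begin{equation}\label{frb}
v_{k+1}=\prox_{\lambda g}\big(v_k-\lambda(2\A v_k-\A v_{k-1})\big).
\end{equation}
With regularization or anchoring, $\min\{K,\kappa\}$ evaluations of $\A$ suffice up to logarithmic factors, and this order is optimal (see \cite{dia} and the references therein).

For quasimonotone $\A$, most of the work concerns the VIP. Ye and He \cite{yh}, Liu and Yang \cite{ly}, and Izuchukwu et al.\ \cite{isy} gave convergent projection methods. Kumar, Soe and Vetrivel \cite{ksv} added two momentum terms and a new step size rule, and obtained the iteration
\begin{equation}\label{ksv}
\left\{\begin{aligned}
w_k&=(v_k+\theta u_k)/(1+\theta),\\
v_{k+1}&=\PP_{\CC}\big(w_k-\lambda_k\A v_k-\lambda_{k-1}(\A v_k-\A v_{k-1})\big),\\
u_{k+1}&=(v_{k+1}+\theta u_k)/(1+\theta).
\end{aligned}\right.
\end{equation}
They applied it to signal recovery with the regularizer written as a constraint, and named the MVIP as a direction for further work.

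The passage from a constraint to a penalty meets a basic obstacle. The analyses above measure the distance to a Minty solution. For (\ref{mvi}), this would be a point $p^*$ with
\begin{equation}\label{minty}
\ip{\A p}{p-p^*}+g(p)-g(p^*)\geq0\quad\forall p\in\HH .
\end{equation}
Conditions of this type also underlie the nonmonotone analysis of the golden ratio algorithm \cite{mal} and the recent polynomial-time methods \cite{afsz,sfj}. Without such a condition, the latter may return only a certificate that it fails. Now take $\A x=-2-x$ on $\CC=[-1,1]$, extended by constants outside $\CC$. This operator is quasimonotone, never vanishes, and has a Minty solution on $\CC$. If $g(x)=2x$ on $\CC$ and $g=+\infty$ elsewhere, then (\ref{minty}) reads $-p(p-p^*)\geq0$ on $\CC$ and has no solution. Thus even a linear term destroys the structure on which these methods rely. For general Lipschitz operators, one faces the exponential lower bounds for Brouwer fixed points \cite{hpv}.

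We show that quasimonotonicity of $\A$ alone makes (\ref{mvi}) tractable for every convex $g$ with bounded domain, and we determine the cost. Up to logarithmic factors, the optimal number of evaluations of $\A$ for deterministic algorithms is
\begin{equation}\label{Phi}
\Phi(\kappa,K)=\min\{K^2,\kappa K,\kappa^3\}=
\begin{cases}
K^2,& K\leq\kappa,\\
\kappa K,&\kappa\leq K\leq\kappa^2,\\
\kappa^3,&\kappa^2\leq K .
\end{cases}
\end{equation}
The upper bound (Theorem \ref{upper}) is independent of the dimension. It needs no Minty solution, no weak continuity and no condition on the zeros of $\A$. The lower bound (Theorem \ref{lower}) covers every deterministic choice of momentum terms and step sizes. To our knowledge, neither bound has appeared before.

The algorithm follows the solutions of the VIPs on the sets $\{g\leq t\}$ as $t$ grows, until the multiplier of the level constraint falls to one. Root finding along such a curve is familiar from sparse recovery \cite{bf} and rank-one games \cite{agms}. Here one cannot simply bisect on $t$, because $\A$ may vanish outside a narrow tube around the curve. The main task is to find out how far the level can be raised at once.

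The remaining sections are arranged as follows. Section \ref{sec2} collects definitions and auxiliary facts. Section \ref{sec3} describes the algorithm and proves the upper bound. Section \ref{sec4} contains the lower bound and the application to proximal point steps, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
We write $\PP_\CC$ for the metric projection onto $\CC$, $\prox_g(x)$ for the minimizer of $g+\frac12\|\cdot-x\|^2$, and $a_+=\max\{a,0\}$. All constants in $O(\cdot)$ are absolute.

\begin{definition}
The operator $\A$ is \emph{quasimonotone} if
\[
\ip{\A q}{p-q}>0\implies\ip{\A p}{p-q}\geq0\quad\forall p,q\in\HH .
\]
The function $g$ is \emph{$\mu$-strongly convex} if $g-\frac\mu2\|\cdot\|^2$ is convex.
\end{definition}

\begin{lemma}[\cite{hs}]\label{HS}
Let $\CC\subset\RR^d$ be nonempty, compact and convex, and let $\B:\CC\to\RR^d$ be continuous. Then some $y\in\CC$ satisfies $\ip{\B y}{x-y}\geq0$ for all $x\in\CC$.
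\end{lemma}

The next lemma is the Lagrange multiplier rule under Slater's condition \cite[Section 8.3]{lue}, together with the quadratic growth of a strongly convex function at its minimizer.

\begin{lemma}\label{mult}
Let $g$ be $\mu$-strongly convex, let $t>\inf g$, and let $\xi$ be a normal vector to $\{g\leq t\}$ at $y$. Then there is $m\geq0$ such that
\[
-\ip{\xi}{x-y}\geq m\big(t-g(x)\big)+\tfrac{m\mu}2\|x-y\|^2\quad\forall x\in\dom g .
\]
\end{lemma}

The derivative of a quasimonotone operator at $y$ is positive semidefinite on the hyperplane orthogonal to $\A y\neq0$ (see \cite{cf}). We need a version of this fact without derivatives.

\begin{lemma}\label{cro}
Let $\A$ be quasimonotone and $1$-Lipschitz on $\HH$, and let $\A y\neq0$. Then, for all $d\in\HH$,
\[
\ip{\A(y+d)}{d}\geq\ip{\A y}{d}-\frac{2\|d\|}{\|\A y\|}\,|\ip{\A y}{d}| .
\]
\end{lemma}
\begin{proof}
Write $d=d'+an$ with $n=\A y/\|\A y\|$ and $d'\perp n$. Apply quasimonotonicity to $y$ and $y+d'+\delta n$ and let $\delta\downarrow0$. This gives $\ip{\A(y+d')}{d'}\geq0$. Hence
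\[
\ip{\A(y+d)-\A y}{d}\geq\ip{\A(y+d)-\A y}{an}+\ip{\A(y+d)-\A(y+d')}{d'}\geq-2|a|\,\|d\|.\qedhere
\]
\end{proof}

\section{Main results}\label{sec3}
Throughout this section, $K\geq1$ and the following assumptions hold.
\begin{enumerate}[(a)]
\item $\A$ is quasimonotone on $\HH$.
\item $\A$ is $L$-Lipschitz continuous on $\HH$.
\item $g$ is proper, lower semicontinuous and $\mu$-strongly convex with $0\leq\mu\leq L$. Its domain has diameter at most $D$ and contains a known point $\bar x$.
\end{enumerate}

We first normalize the problem. With $r=\varepsilon/(100L)$, replace $\A$ by $\A(r\,\cdot)/(Lr)$ and $g$ by $g(r\,\cdot)/(Lr^2)$. Then $L=1$, $\varepsilon=100$, $D=100K$ and $\mu=1/\kappa$. If $\mu<1/D$, add $\frac1{2D}\|\cdot-\bar x\|^2$ to $g$ and reset $\mu=1/D$. This changes each residual by at most $1$. Let $x_0$ be the minimizer of $g$, and subtract a constant so that $g(x_0)=0$. Put
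\[
\CC_t=\{g\leq t\},\qquad M=D+\|\A\bar x\|,\qquad\zeta=M^{-6}.
\]
Thus $M\geq100$, $1\leq1/\mu\leq D\leq M$, and $\|\A x\|\leq M$ on $\dom g$. Finally, let
\[
Ty=\prox_g(y-\A y),\qquad\rho(y)=\|Ty-y\|.
\]
The function $\rho$ is $3$-Lipschitz. Since $y-\A y-Ty\in\partial g(Ty)$, the point $Ty$ has residual at most $2\rho(y)$. It therefore suffices to find $y$ with $\rho(y)\leq40$.

\begin{definition}
A \emph{node of level $t$} is a triple $(y,m,w)$ with $y\in\CC_t$, $m\geq0$, $w\in\HH$ and
\begin{equation}\label{node}
\ip{\A y-w}{x-y}\geq m\big(t-g(x)\big)+\tfrac{m\mu}2\|x-y\|^2\quad\forall x\in\dom g .
\end{equation}
It is a \emph{base node} if $m\geq1$ and $\|w\|\leq\zeta$. It is \emph{exact for $(t,q,\nu)$} if $w=\nu(q-y)$. The distance between two nodes is the distance between their first components.
\end{definition}

A node is thus a solution of the VIP on $\CC_t$ with residual $w$ and multiplier $m$. By Lemma \ref{m ult}, a normal vector $\xi$ to $\CC_t$ at $y$, with $t>0$, gives a node $(y,m,\A y+\xi)$. Taking $x=x_0$ in (\ref{node}) shows that every node satisfies
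\begin{equation}\label{slope}
\|\A y-w\|\geq m\max\{t/D,\sqrt{2\mu t}\}.
\end{equation}

The inner routine is (\ref{ksv}) with $\theta=0$ and a constant step size. Below, $c_0$ is a sufficiently large absolute constant.

\begin{algorithm}[H]
\caption{$\Solve(t,q,\nu)$, for $t>0$, $q\in\dom g$ and $\nu\in\{0\}\cup[\mu,1]$}\label{alg1}
Put $\B x=\A x+\nu(x-q)$ and $v_0=v_1=q$. For $k=1,\dots,\lceil c_0\ln M/\max\{\nu,\mu\}\rceil$, compute
\[
v_{k+1}=\PP_{\CC_t}\big(v_k-\tfrac18(2\B v_k-\B v_{k-1})\big).
\]
For the last $k$, return a node of level $t$ given by the normal vector $\xi=8(v_k-v_{k+1})-2\B v_k+\B v_{k-1}$ at $v_{k+1}$.
\end{algorithm}

\begin{algorithm}[H]
\caption{Projection Algorithm with a Growing Level}\label{alg2}
\textbf{Stopping rule}: Whenever a node $(y,m,w)$ is computed, test whether $\rho(y)\leq40$. If so, output $Ty$ and stop.

\smallskip
\textbf{Initialization}: Let $p$ minimize $\ip{\A x_0}{\cdot}+M^8g$. Start from the node $(p,M^8,\A p-\A x_0)$ of level $g(p)$.

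\smallskip
\textbf{Main step}: Let the current base node have point $p$ and level $t$. If $4\mu\|\A p\|^2\geq t/D$, perform a short stage to $t'=t+\mu\|\A p\|^2/1000$. Otherwise perform a long stage to $t'=t+t/(1000D)$. Repeat with the node returned.

\smallskip
\textbf{Short stage}: Call a level $\tau\in(t,t']$ \emph{accepted} if $\Solve(\tau,p,0)$ gives a base node within $\|\A p\|/9$ of $p$. The level $t$ counts as accepted, with the current node. If $t'$ is accepted, return its node. Otherwise bisect $[t,t']$, keeping the left endpoint accepted and the right endpoint not accepted, until the stopping rule applies.

\smallskip
\textbf{Long stage}: Put $\Gamma=\max\{1,t/D\}$ and $z=p$. For the current $z$ and $\beta\in[0,2]$, define
\[
q_\beta=p+\min\{\beta,1\}(z-p),\qquad\tau_\beta=t+(\beta-1)_+(t'-t).
\]
Call $\beta$ \emph{good} if the node $(y,m,w)=\Solve(\tau_\beta,q_\beta,1/\Gamma)$ satisfies
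\begin{equation}\label{good}
\|y+\Gamma w-q_\beta\|\leq2M\zeta,\qquad m\geq1,\qquad\Gamma\|w\|\leq\|\A y\|/10 .
\end{equation}
For $\beta=0$, use the current base node instead.
\begin{enumerate}[1.]
\item Repeat the following $\lceil c_0\ln M/(\mu\Gamma)\rceil$ times. If $\beta=2$ is good, replace $z$ by its point $y$. Otherwise bisect $[0,2]$ to find a good $\beta$ and a value $\beta'\in(\beta,\beta+\zeta]$ that is not good. If $(y',m',w')$ is the node of $\beta'$, replace $z$ by $\PP_{\CC_{t'}}\big(z-\frac{\Gamma}{15}\frac{w'}{\|w'\|}\big)$.
\item If $\Solve(t',z,0)$ gives a base node, return it.
\item Otherwise move from $p$ toward level $t'$ by short stages, each of the length used in the main step, with the last one truncated at $t'$.
\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem}
\begin{enumerate}[(i)]
\item The algorithm stores a fixed number of vectors. Apart from evaluations of $\A$, it solves only convex subproblems that involve $g$ alone, and we take these to be solved exactly. A projection onto $\CC_t$ amounts to a proximal step for a scalar multiple of $g$.
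\item The initial node is a base node. Indeed, (\ref{node}) with $x=x_0$ and the bound $g(p)\geq\frac\mu2\|p-x_0\|^2$ give $\|p-x_0\|\leq M/(M^8\mu)\leq\zeta$.
\item In the analysis we may assume that $\dim\HH<\infty$. Given a finite part of a run, let $E$ be the span of all vectors occurring in it. That part is also a run for $\PP_E\A|_E$ and $g|_E$, which satisfy (a)--(c) with the same constants.
\end{enumerate}
\end{remark}

We begin with three consequences of quasimonotonicity.

\begin{lemma}\label{basic}
Let $(y,m,w)$ be a node of level $t$, and let $t'\geq t$.
\begin{enumerate}[\rm(i)]
\item If $\A y\neq0$, $y+d\in\CC_{t'}$ and $\|d\|\leq\|\A y\|/4$, then
\[
\ip{\A(y+d)-w}{d}\geq\Big(\frac{m\mu}4-\frac{2\|w\|}{\|\A y\|}\Big)\|d\|^2-2m(t'-t).
\]
\item If $(y',m',w')$ is a node of level $t'$ with $m'\geq1$, then
\[
\ip{w}{y-y'}\geq\tfrac{m\mu}2\|y-y'\|^2-m(t'-t)-2M^2\|w'\|.
\]
\item If in {\rm(ii)} also $m\geq1$, then $\frac\mu2\|y-y'\|^2\leq t'-t+D\max\{\|w\|,\|w'\|\}$.
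\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $b=2\|d\|/\|\A y\|\leq\frac12$. By (\ref{node}),
\[
\ip{\A y}{d}\geq\ip wd+\tfrac{m\mu}2\|d\|^2-m(t'-t).
\]
The function $a\mapsto a-b|a|$ is increasing and superadditive. Apply it to both sides and use Lemma \ref{cro}.

(ii) If $\|y-y'\|>2\|w'\|/\mu$, then (\ref{node}) for the second node gives $\ip{\A y'}{y-y'}>0$, so $\ip{\A y}{y-y'}\geq0$. Otherwise $\ip{\A y}{y-y'}\geq-2M\|w'\|/\mu\geq-2M^2\|w'\|$. Add (\ref{node}) for the first node with $x=y'$.

(iii) By quasimonotonicity, $\ip{\A y}{y'-y}\leq0$ or $\ip{\A y'}{y-y'}\leq0$. Insert this into (\ref{node}) for the corresponding node and divide by its multiplier.
\end{proof}

The next lemma shows that the stopping rule detects the moment when the multiplier crosses one, even if it does so by a jump.

\begin{lemma}\label{cross}
Let $(y,m,w)$ be a node of level $t$ with $m\geq1$.
\begin{enumerate}[\rm(i)]
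\item $\rho(y)\leq\max\{\|w\|,\|\A y\|\}$.
\item If a node $(y',m',w')$ of level $t'\geq t$ has $m'\leq1$ and $\|y-y'\|\leq1/M$, then $\rho(y)\leq\max\{\|w\|,\|w'\|+2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $d=Ty-y$, $a=-\ip{\A y}{d}$ and $b=g(Ty)-t$. We may assume $\|d\|>\|w\|$. The subgradient inequality at $Ty$ gives $\|d\|^2\leq a-b$. Inequality (\ref{node}) at $x=Ty$ gives $mb\geq a-\|w\|\|d\|>b$. Hence $b>0$ and $\|d\|^2\leq a$, which proves (i).

For (ii), inequality (\ref{node}) for the second node at $x=Ty$ gives
\[
-b\leq\ip{\A y'-w'}{Ty-y'}\leq-a+1+(\|w'\|+1/M)(\|d\|+1/M).
\]
So $\|d\|^2\leq1+(\|w'\|+1/M)(\|d\|+1/M)$. As $M\geq100$, this forces $\|d\|\leq\|w'\|+2$.
\end{proof}

In particular, as long as the algorithm has not stopped, the point $p$ of every computed base node of level $t$ satisfies, by (\ref{slope}),
\begin{equation}\label{size}
\|\A p\|>40\quad\text{and}\quad\|\A p\|\geq\tfrac12\max\{t/D,\sqrt{2\mu t}\}.
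\end{equation}
Hence a long stage is used only when $0<t<D/\mu$. In that case $\mu\leq1/\Gamma\leq1$, and $\beta=0$ is good.

\begin{lemma}\label{cont}
Let $(y,m,w)$ be a node of level $t$ with $m\geq1$. Let $t'\geq t$ be positive, $\nu\geq0$ and $\|q-y\|\leq\|\A y\|/2$. Put $e=w+\nu(y-q)$ and suppose that
\[
r:=6\|e\|/\mu+\sqrt{8(t'-t)/\mu}<\|\A y\|/4 .
\]
Then there is a node that is exact for $(t',q,\nu)$ and lies within $\|\A y\|/4$ of $y$. Every such node lies within $r$ of $y$.
\end{lemma}
\begin{proof}
Let $\B=\A+\nu(\cdot-q)$, and let $\CC$ be the intersection of $\CC_{t'}$ with the closed ball of radius $\|\A y\|/4$ about $y$. Suppose that $y+d\in\CC$ and $\ip{\B(y+d)}{d}\leq0$. We have $\B(y+d)=\A(y+d)-w+e+\nu d$ and $\|w\|\leq\|e\|+\nu\|\A y\|/2$. Lemma \ref{basic}(i) therefore gives
\[
0\geq\tfrac{m\mu}4\|d\|^2-2m(t'-t)-\tfrac32\|e\|\|d\| .
\]
Since $m\geq1$, it follows that $\|d\|\leq r$. This applies to every exact node in $\CC$, by (\ref{node}). It also applies to the solution $y^*$ given by Lemma \ref{HS} for $\B$ on $\CC$. Thus $y^*$ is interior to the ball, so $-\B y^*$ is normal to $\CC_{t'}$ at $y^*$. This normal vector gives an exact node.
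\end{proof}

The following is a local form of the linear convergence argument of Malitsky and Tam \cite{mt}.

\begin{lemma}\label{solve}
Let $(y^*,m^*,w^*)$ be exact for $(t,q,\nu)$, with $\A y^*\neq0$ and $\|q-y^*\|\leq\|\A y^*\|/8$. If $\nu=0$, assume also that $m^*\geq1$. Then $(y,m,w)=\Solve(t,q,\nu)$ satisfies $\|y-y^*\|\leq\zeta$ and $\|w-w^*\|\leq\zeta$. If $\nu=0$, then either this is a base node or the stopping rule applies.
\end{lemma}
\begin{proof}
Put $\sigma=\max\{\nu,\mu\}/4$. Since $\B x=\A x-w^*+\nu(x-y^*)$ and $\|w^*\|\leq\nu\|\A y^*\|/8$, Lemma \ref{basic}(i) gives
\begin{equation}\label{sm}
\ip{\B x}{x-y^*}\geq\sigma\|x-y^*\|^2\quad\text{for }x\in\CC_t\text{ with }\|x-y^*\|\leq\|\A y^*\|/4 .
\end{equation}
Let $a_k=\|v_k-y^*\|$, $b_k=\|v_k-v_{k-1}\|$ and
\[
E_k=a_k^2-\tfrac14\ip{\B v_k-\B v_{k-1}}{v_k-y^*}+\tfrac12b_k^2 .
\]
As $\B$ is $2$-Lipschitz, $\frac34a_k^2+\frac14b_k^2\leq E_k\leq\frac54a_k^2+\frac34b_k^2$. The projection inequality gives
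\[
a_{k+1}^2\leq a_k^2-b_{k+1}^2-\tfrac14\ip{2\B v_k-\B v_{k-1}}{v_{k+1}-y^*}.
\]
Using $|\ip{\B v_k-\B v_{k-1}}{v_{k+1}-v_k}|\leq b_k^2+b_{k+1}^2$, we obtain
\begin{equation}\label{en}
E_{k+1}\leq E_k-\tfrac14b_{k+1}^2-\tfrac14\ip{\B v_{k+1}}{v_{k+1}-y^*}.
\end{equation}
Suppose that $E_k\leq E_1=a_1^2$. Since $y^*=\PP_{\CC_t}(y^*-\frac18\B y^*)$, we have $a_{k+1}\leq\frac54a_k+\frac14b_k\leq2a_1\leq\|\A y^*\|/4$. So (\ref{sm}) applies to $v_{k+1}$, and (\ref{en}) yields $(1+\sigma/5)E_{k+1}\leq E_k$. By induction this holds for all $k$. Now $a_1\leq M$, and $\|w-w^*\|\leq9a_{k+1}+12a_k+2a_{k-1}$ at the last step. The two estimates follow when $c_0$ is large enough.

Finally, let $\nu=0$ and $m<1$. Lemma \ref{cross}(ii) gives $\rho(y^*)\leq2+\zeta$, and hence $\rho(y)\leq3$.
\end{proof}

\begin{lemma}\label{short}
A short stage with $0<t'-t\leq\mu\|\A p\|^2/1000$ uses $O(\mu^{-1}\ln^2M)$ evaluations of $\A$. It either returns a base node of level $t'$ or stops the algorithm.
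\end{lemma}
\begin{proof}
Assume that the stopping rule does not apply to the nodes considered below. For $\tau\in(t,t']$, Lemma \ref{cont} and (\ref{size}) give a node $(p_\tau,m_\tau,0)$ of level $\tau$ with
\[
\|p_\tau-p\|\leq\|\A p\|/10\leq\|\A p_\tau\|/9 .
\]
By Lemma \ref{solve}, $\tau$ is accepted whenever $m_\tau\geq1$.

Suppose that $t'$ is not accepted. After $O(\ln M)$ bisections, the endpoints $\tau<\tau'$ differ by at most $\zeta$, and $m_{\tau'}<1$. Let $\hat p$ be the point of the base node accepted at $\tau$. Then $\|p_{\tau'}-\hat p\|\leq\frac{19}{90}\|\A p\|\leq\frac{19}{80}\|\A\hat p\|$. Lemma \ref{cont}, applied at $\hat p$, improves this to
\[
\|p_{\tau'}-\hat p\|\leq6M\zeta+\sqrt{8M\zeta}\leq1/M .
\]
Lemma \ref{cross}(ii) now gives $\rho(\hat p)\leq2$, a contradiction.
\end{proof}

Short stages alone give the bound $\kappa^3$, but only $K^3$ when $g$ is merely convex. A long stage aims at a node $p^*$ that is too far away for Lemma \ref{solve}. If the proximal step at $z$ cannot be used, we look for a place where the step fails on the way from $p$ to $z$. The node found there yields a hyperplane that separates $q_{\beta'}$ from $p^*$ by a wide margin. If $q_{\beta'}\neq z$, the hyperplane also separates $q_{\beta'}$ from $p$, and therefore cuts off $z$.

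\begin{lemma}\label{long}
Steps 1 and 2 of a long stage use $O(\mu^{-1}\ln^3M)$ evaluations of $\A$. If Step 3 is entered, the algorithm stops within $O(\mu^{-2}\ln^2M)$ further evaluations.
\end{lemma}
\begin{proof}
Each of the $O(\ln M/(\mu\Gamma))$ repetitions in Step 1 makes $O(\ln M)$ calls of cost $O(\Gamma\ln M)$. Step 2 costs $O(\mu^{-1}\ln M)$. This proves the first claim. From now on, assume that the stopping rule does not apply during the stage. Put $\eta=t'-t=t/(1000D)\leq\Gamma/1000$.

\emph{The result of a bisection.} Let $(y,m,w)$ and $(y',m',w')$ be the nodes of $\beta$ and $\beta'$, and write $q'=q_{\beta'}$. By (\ref{good}) and Lemma \ref{cross}(i), $\|\A y\|>40$. Also $\|y+\Gamma w-q'\|\leq3M\zeta$ and $0\leq\tau_{\beta'}-\tau_\beta\leq M\zeta$. Lemma \ref{cont} gives a node that is exact for $(\tau_{\beta'},q',1/\Gamma)$ and whose point $y^*$ lies within $3M^{-2}$ of $y$. Hence
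\[
\|q'-y^*\|\leq\|\A y\|/10+4M^{-2}\leq\|\A y^*\|/8 .
\]
Lemma \ref{solve} applies and shows that
\begin{equation}\label{adj}
\|y'+\Gamma w'-q'\|\leq2M\zeta,\qquad\|y'-y\|\leq1/M,\qquad\|w'-w\|\leq1 .
\end{equation}
We claim that
\begin{equation}\label{big}
11\|w'\|\geq1\quad\text{and}\quad11\Gamma\|w'\|\geq m't/D .
\end{equation}
\begin{enumerate}[{Case} 1.]
\item $m'<1$. Lemma \ref{cross}(ii) and (\ref{adj}) give $40<\rho(y)\leq\|w'\|+2$, which implies (\ref{big}).
\item $m'\geq1$. Since $\beta'$ is not good, $\|\A y'\|<10\Gamma\|w'\|$. Then (\ref{slope}) gives $11\Gamma\|w'\|\geq m't/D$, and Lemma \ref{cross}(i) gives $11\Gamma\|w'\|\geq1$. Together these give $11\Gamma\|w'\|\geq\Gamma$.
\end{enumerate}
This proves (\ref{big}). In particular, $w'\neq0$, so the update of $z$ is well defined.

\emph{The target node.} Suppose that Step 3 is entered. By (\ref{size}), each of its short stages except the last raises the level by at least $\mu\Gamma^2/4000$. So there are at most $5/\mu$ of them, and by Lemma \ref{short} they cost $O(\mu^{-2}\ln^2M)$ evaluations. Since none of them stops the algorithm, they end with a base node of level $t'$ at which $\rho>40$. Lemma \ref{cont} gives a node $(p^*,m^*,0)$ of level $t'$ within $1/M$ of it. By Lemma \ref{cross}(ii) and (\ref{size}), $m^*\geq1$ and $\|\A p^*\|\geq39$. We show that Step 2 must then have succeeded, which is a contradiction.

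\emph{Progress in Step 1.} Let $z^+$ be the update of $z$. If $\beta=2$ is good, Lemma \ref{basic}(ii) gives $\ip{w}{y-p^*}\geq\frac\mu2\|y-p^*\|^2$ for its node. Since $z^+=y$, we get
\begin{equation}\label{upd1}
(1+\mu\Gamma/2)\|z^+-p^*\|\leq\|y+\Gamma w-p^*\|\leq\|z-p^*\|+2M\zeta .
\end{equation}
Otherwise, (\ref{adj}), (\ref{big}) and Lemma \ref{basic}(ii) give
\begin{align*}
\ip{w'}{q'-y'}&\geq\Gamma\|w'\|^2-2M\zeta\|w'\|\geq0.09\,\Gamma\|w'\|,\\
\ip{w'}{y'-p^*}&\geq-m'\eta\geq-0.011\,\Gamma\|w'\|.
\end{align*}
Moreover, $\ip{w'}{z-q'}\geq0$. This is clear if $\beta'\geq1$, because then $q'=z$. If $\beta'<1$, the node of $\beta'$ has level $t$. Lemma \ref{basic}(ii), with the base node at $p$ as the second node, gives $\ip{w'}{y'-p}\geq-2M^2\zeta$. Thus $\ip{w'}{q'-p}\geq0.09/11-2M^{-4}>0$, and $z-q'$ is a positive multiple of $q'-p$.

Adding the three inequalities yields $\ip{w'}{z-p^*}\geq\Gamma\|w'\|/15$. Since $p^*\in\CC_{t'}$, it follows that
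\begin{equation}\label{upd2}
\|z^+-p^*\|^2\leq\|z-p^*\|^2-\Gamma^2/225 .
\end{equation}

By Lemma \ref{basic}(iii), $\|p-p^*\|^2\leq2(\eta+D\zeta)/\mu\leq\Gamma/\mu$. Whenever $\|z-p^*\|^2\leq\Gamma/\mu$, both (\ref{upd1}) and (\ref{upd2}) imply
\[
\|z^+-p^*\|\leq(1-\mu\Gamma/450)\|z-p^*\|+2M\zeta .
\]
This recursion preserves the bound $\|z-p^*\|^2\leq\Gamma/\mu$, because its fixed point is at most $900M^{-4}$. So, for $c_0$ large enough, Step 1 ends with $\|z-p^*\|\leq1\leq\|\A p^*\|/8$. By Lemma \ref{solve}, Step 2 returns a base node.
\end{proof}

We now state the result in the original units.

\begin{theorem}\label{upper}
Under assumptions {\rm(a)--(c)}, Algorithm \ref{alg2} outputs an $\varepsilon$-solution of (\ref{mvi}) after
\[
O\Big(\min\{K^2,\kappa K,\kappa^3\}\,\ln^4\big(2+K+\|\A\bar x\|/\varepsilon\big)\Big)
\]
evaluations of $\A$. The number of convex subproblems obeys the same bound.
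\end{theorem}
\begin{proof}
We work in the normalized units. By (\ref{size}), each completed main step raises the level $t$ by at least
\[
\frac{\max\{4\mu\|\A p\|^2,\,t/D\}}{4000}\geq\max\Big\{\frac1M,\ \frac{t}{4000\min\{D,\mu^{-2}\}}\Big\}.
\]
By (\ref{slope}), no base node has level above $2M^2$. Hence there are $O(\min\{D,\mu^{-2}\}\ln M)$ main steps. By Lemmas \ref{short} and \ref{long}, each costs $O(\mu^{-1}\ln^3M)$ evaluations, apart from Step 3, which is entered at most once. Since $\mu^{-1}\leq\min\{D,\mu^{-2}\}$, the total is $O(\mu^{-1}\min\{D,\mu^{-2}\}\ln^4M)$. It remains to recall that $D=100K$ and $\mu^{-1}=\min\{\kappa,100K\}$.
\end{proof}

\begin{corollary}
Let {\rm(a)--(c)} hold with $\mu>0$. Then (\ref{mvi}) has a solution, and the distance in norm from the output of Algorithm \ref{alg2} to the solution set tends to zero as $\varepsilon\to0$.
\end{corollary}
\begin{proof}
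Let $p_k$ be $\varepsilon_k$-solutions with $\varepsilon_k\to0$, and assume $\min g=0$. Each gives a node $(p_k,1,w_k)$ of level $g(p_k)$ with $\|w_k\|\leq\varepsilon_k$. By (\ref{slope}) the levels are bounded, so they converge along a subsequence. Lemma \ref{basic}(iii) holds in any dimension and in any units, and shows that this subsequence of $(p_k)$ is Cauchy. Its limit solves (\ref{mvi}), since $\partial g$ has a closed graph. The same argument applies to every subsequence.
\end{proof}

\section{Lower bound}\label{sec4}
In this section, an algorithm knows $g$, $L$ and $\varepsilon$, and may evaluate $\A$ anywhere in $\HH$. Its queries and its output are arbitrary deterministic functions of the earlier answers.

As in \cite{hpv}, we hide the solution at the end of a tube. The operator vanishes outside the tube, and each turn of the tube can be located only by solving a difficult linear system. The hidden directions are chosen by the resisting oracle technique \cite{ny,cdhs}. To preserve quasimonotonicity, the skew part of the linear system must be controlled by its symmetric part. The shifted Gr\"unwald difference operator \cite{mt04} of order slightly above one has this property and is still difficult to invert.

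\begin{lemma}\label{chain}
Let $n\geq4$ be an integer, $\Lambda=\ln n$ and $\alpha=1/(\mathrm e(n-1))$. There are a linear operator $Q$ on $\ell^2(\{0,1,\dots\})$ with $\|Q\|\leq5$ and a unit vector $v$ with the following properties, where $\|z\|_Q^2=\ip{Qz}{z}$.
\begin{enumerate}[\rm(i)]
\item $\|z\|_Q^2\geq\alpha\|z\|^2$ and $|\ip{Qz}{z'}|\leq\Lambda\|z\|_Q\|z'\|_Q$ for all $z,z'$.
\item If $z_j=0$ for all $j\geq i$, then $(Qz)_j=0$ for all $j>i$.
\item $(Qv)_j=0$ for $j\geq1$, $\|v\|_Q^2\leq6\alpha$, and $\sum_{j\geq\lfloor n/4\rfloor}v_j^2\geq\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=1+1/\Lambda\in(1,2)$ and expand $(1-\omega)^\beta=\sum_{j\geq0}b_j\omega^j$. The coefficients are absolutely summable and $b_0=1$. With the convention $z_{-1}=0$, define
\[
(Qz)_i=\alpha z_i-\sum_{j\geq0}b_jz_{i-1+j}.
\]
Property (ii) is immediate. The operator $Q$ is Toeplitz, with symbol
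\[
\sigma(\vartheta)=\alpha-\mathrm e^{\mathrm i\vartheta}(1-\mathrm e^{-\mathrm i\vartheta})^\beta
=\alpha+\big(2\sin\tfrac\vartheta2\big)^\beta\,\mathrm e^{\mathrm i(\vartheta-\pi)(1-\beta/2)},\qquad0<\vartheta<2\pi .
\]
The cosine of the last phase is at least $\sin(\frac\pi2(\beta-1))\geq1/\Lambda$. Hence $|\sigma|\leq5$, $\operatorname{Re}\sigma\geq\alpha$ and $|\sigma|\leq\Lambda\operatorname{Re}\sigma$. Parseval's identity and the Cauchy--Schwarz inequality give the norm bound and (i).

Let $r=1-1/n$ and $v_j=\sqrt{1-r^2}\,r^j$. Since $(1-r)^\beta/r=\alpha$, we get $(Qv)_j=0$ for $j\geq1$ and $(Qv)_0=\sqrt{1-r^2}/r$. So $\|v\|_Q^2=(1-r^2)/r\leq2\mathrm e\alpha$. Finally, $\sum_{j<l}v_j^2=1-r^{2l}\leq2l/n$.
\end{proof}

We now define the instance. Put $\gamma=24\Lambda^2\alpha$ and $h=5000\Lambda\gamma$, and take $n$ so large that $h\leq1$. Fix an integer $N\geq1$, and let $\HH=\RR\times\RR^N\times\ell^2$, with points $x=(s,u)$ and $u=(y,z)$.

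Let $(f_{k,i})_{1\leq k\leq N,\,i\geq0}$ be an orthonormal family in $\ell^2$, to be chosen later. We call the closed span of $(f_{k,i})_{i\geq0}$ the $k$th block. From now on, $Q$ acts as in Lemma \ref{chain} on each block and as the identity on the orthogonal complement of all blocks. Property (i) still holds. Let
\[
W(y)=\sum_{k=1}^N(y_k-1)_+\sum_{i\geq0}v_if_{k,i}.
\]
Then $W(0)=0$, $W$ is $1$-Lipschitz, and
\begin{equation}\label{W}
\Lambda\|W(y)-W(y')\|_Q\leq\tfrac12\sqrt\gamma\,\|y-y'\| .
\end{equation}

Let $e_1,\dots,e_N$ be the standard basis of $\RR^N$, and put $S=20+Nh$. Define $c:\RR\to\RR^N$ by $c(s)=0$ for $s\leq20$, $c(20+kh)=10e_k$ for $1\leq k\leq N$, affine interpolation in between, and $c(s)=10e_N$ for $s\geq S$. Thus $\|c\|\leq10$ and $c$ is $(15/h)$-Lipschitz. With $\psi(r)=\min\{1,(2-2r)_+\}$, set
\begin{align*}
\chi(z)&=\psi\big(\|z\|_Q/(40\sqrt\gamma)\big),\\
\phi(u)&=2\psi\big(\dist(y,c(\RR))+\|z-W(y)\|\big),\\
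a(s,u)&=\big(\gamma(y-\chi(z)c(s)),\ Q(z-W(y))\big).
\end{align*}
The operator and the convex term are
\begin{equation}\label{inst}
\A x=\phi(u)\,\big(-1,\ a(s,u)\big),\qquad
g(x)=\begin{cases}s+\frac\mu2\|x\|^2,&\|u\|\leq s\leq S,\\+\infty,&\text{otherwise}.\end{cases}
\end{equation}
Note that $g$ does not depend on the family $(f_{k,i})$, and that $\dom g$ has diameter $2S$. If $\phi(u)>0$, then $\|y\|\leq11$ and $\|u\|\leq17$.

\begin{lemma}\label{qm}
The operator $\A$ is quasimonotone and $L_0$-Lipschitz on $\HH$, where $L_0$ is an absolute constant. For each $s$, the map $a(s,\cdot)$ is strongly monotone with modulus $\alpha/2$.
\end{lemma}
\begin{proof}
The maps $\phi$ and $a$ are Lipschitz with absolute constants, and $a$ is bounded by an absolute constant where $\phi>0$. This gives $L_0$.

For two points $x,x'$, write $\Delta x=x'-x$, and similarly for the components. Put $E=\gamma\|\Delta y\|^2+\|\Delta z\|_Q^2$. By Lemma \ref{chain}(i), (\ref{W}) and the definition of $\chi$, each of the terms
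\[
|\ip{Q(W(y')-W(y))}{\Delta z}|\quad\text{and}\quad10\gamma\,|\chi(z')-\chi(z)|\,\|\Delta y\|
\]
is at most $\frac12\sqrt\gamma\|\Delta y\|\|\Delta z\|_Q\leq E/4$. Hence
\begin{equation}\label{mono}
\ip{a(x')-a(x)}{\Delta u}\geq E/2-\chi(z)\,(15\gamma/h)\,|\Delta s|\,\|\Delta y\| .
\end{equation}
Since $E\geq\alpha\|\Delta u\|^2$, the case $\Delta s=0$ proves strong monotonicity.

Suppose that the pair $x,x'$ violates quasimonotonicity, and let $F=(-1,a)$. Then $\phi$ is positive at both points, and $\ip{Fx}{\Delta x}>0>\ip{Fx'}{\Delta x}$. By (\ref{mono}),
\begin{equation}\label{viol}
0<\ip{Fx}{\Delta x}<\chi(z)\,(15\gamma/h)\,|\Delta s|\,\|\Delta y\|-E/2 .
\end{equation}
In particular $\chi(z)>0$, so $\|z\|_Q\leq40\sqrt\gamma$. Consequently,
\[
|\ip{a(x)}{\Delta u}|\leq21\gamma\|\Delta y\|+\Lambda\|z-W(y)\|_Q\|\Delta z\|_Q\leq70\Lambda\sqrt{\gamma E}.
\]
As $\|\Delta y\|\leq22$, inequality (\ref{viol}) also gives $|\ip{Fx}{\Delta x}|\leq|\Delta s|/2$. Since $\Delta s=\ip{a(x)}{\Delta u}-\ip{Fx}{\Delta x}$, it follows that $|\Delta s|\leq140\Lambda\sqrt{\gamma E}$. The right side of (\ref{viol}) is then at most $2100\Lambda\gamma E/h-E/2\leq0$, a contradiction.
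\end{proof}

\begin{lemma}\label{where}
Let $\varepsilon=\alpha/1000$, $0\leq\mu\leq\varepsilon$ and $\mu S\leq\frac12$. Then every $\varepsilon$-solution of (\ref{mvi}) with the data (\ref{inst}) satisfies $\phi(u)=2$ and $y_N>9$.
\end{lemma}
\begin{proof}
At an $\varepsilon$-solution there are $\lambda,\lambda'\geq0$ and a subgradient $\hat u$ of the norm at $u$ such that
\begin{equation}\label{kkt}
|1+\mu s-\phi(u)+\lambda'-\lambda|\leq\varepsilon,\qquad\|\phi(u)a(s,u)+\mu u+\lambda\hat u\|\leq\varepsilon .
\end{equation}
Here $\lambda=0$ unless $\|u\|=s$, and $\lambda'=0$ unless $s=S$. If $\phi(u)=0$, then $u\neq0$. The second inequality then gives $\lambda\leq\varepsilon$, which contradicts the first. So $\phi(u)>0$ and $\|u\|\leq17$.

Let $u^*=(c(s),W(c(s)))$. By (\ref{W}), $\chi(W(c(s)))=1$, so $a(s,u^*)=0$. If $\lambda>0$, then $s\leq17$ and $u^*=0$. Thus $\ip{\lambda\hat u}{u-u^*}=\lambda\|u-u^*\|$ in all cases. If $u\neq u^*$, pair the second inequality in (\ref{kkt}) with $u-u^*$ and use Lemma \ref{qm} to get
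\[
\tfrac12\phi(u)\,\alpha\|u-u^*\|+\lambda\leq18\varepsilon .
\]
The first inequality then gives $\phi(u)\geq1-19\varepsilon\geq\frac12$, and hence $\|u-u^*\|\leq0.072$. This bound also holds if $u=u^*$.

It follows that $\dist(y,c(\RR))+\|z-W(y)\|\leq3\|u-u^*\|<\frac12$, so $\phi(u)=2$. The first inequality in (\ref{kkt}) now forces $\lambda'>0$. Therefore $s=S$ and $\|y-10e_N\|\leq0.072$.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let $L,D,\varepsilon>0$ and $\mu\geq0$ satisfy $\min\{\kappa,K\}\geq c_2$. Then there is a function $g$ satisfying {\rm(c)} on a separable Hilbert space such that every deterministic algorithm needs at least
\[
c_1\,\frac{\min\{K^2,\kappa K,\kappa^3\}}{\ln^3\min\{\kappa,K\}}
\]
evaluations to find an $\varepsilon$-solution of (\ref{mvi}), for some $\A$ satisfying {\rm(a)} and {\rm(b)}.
\end{theorem}
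\begin{proof}
Let $n=\lfloor\delta\min\{\kappa,K\}\rfloor$, where $\delta>0$ is a small absolute constant. By scaling, we may take $L=L_0$ and $\varepsilon=\alpha/1000$. Then $D=K\varepsilon/L_0$ and $\mu=L_0/\kappa$. Choose $\delta$ so that $\mu\leq\varepsilon$ and $D\geq100$, and then choose $c_2$ so that $n\geq4$ and $h\leq1$. Let $N$ be the largest integer with $S=20+Nh\leq\frac12\min\{D,1/\mu\}$. Then $Nh\geq\frac14\min\{D,1/\mu\}$, and Lemmas \ref{qm} and \ref{where} apply.

Put $l=\lfloor n/4\rfloor$ and count the output as one more query. We choose the family $(f_{k,i})$ so that none of the first $Nl$ queries is an $\varepsilon$-solution. Divide these queries into phases $k=1,\dots,N$, each with queries numbered $i=0,\dots,l-1$. After receiving query $i$ of phase $k$, fix $f_{k,i}$. At the end of phase $k$, fix the rest of block $k$. Each new vector is taken orthogonal to the vectors already fixed and to the $z$-components of all queries received so far. We always leave an infinite-dimensional complement for later choices. If the algorithm stops early, we complete the family by the same rule.

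We must check that each answer is independent of later choices. Let $(s,y,z)$ be query $i$ of phase $k$. Then $z$ is orthogonal to $f_{k,i'}$ for $i'\geq i$ and to all later blocks. By Lemma \ref{chain}(ii), $Qz$ is determined, and so is $\chi(z)$. The numbers $\ip{z}{W(y)}$ and $\|W(y)\|$ are determined, and so is $\phi(u)$. If $\phi(u)=0$, the answer is $0$.

Suppose that $\phi(u)>0$. For $j\geq k$, Lemma \ref{chain}(iii) gives $1>\|z-W(y)\|\geq\frac12(y_j-1)_+$, so $y_j<3$. Pick $s'$ with $\|y-c(s')\|<1$. Then $c_j(s')<4$ for all $j\geq k$. This forces $s'<20+kh$, because otherwise one of these coordinates would be at least $5$. Hence $c_j(s')=0$ and $y_j<1$ for all $j>k$. By Lemma \ref{chain}(iii), $QW(y)$ is a known combination of $f_{1,0},\dots,f_{k,0}$. So the answer is determined in this case too.

Each of the $Nl$ queries thus has $\phi(u)=0$ or $y_N<3$. By Lemma \ref{where}, none of them is an $\varepsilon$-solution. Since $h=O(\ln^3n/n)$ and $D$ is of order $K/n$, the number $Nl$ is at least an absolute constant times
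\[
\frac{n^2}{\ln^3n}\min\Big\{\frac Kn,\kappa\Big\}=\frac{n\min\{K,n\kappa\}}{\ln^3n}.
\]
The numerator is of order $K^2$ if $K\leq\kappa$, and of order $\kappa\min\{K,\kappa^2\}$ if $\kappa\leq K$.
\end{proof}

\subsection{Application to proximal point steps}
Proximal point methods for pseudomonotone and quasimonotone VIPs (see \cite{tyy,lan}) solve a regularized problem at each iteration. In the Euclidean case it reads
\begin{equation}\label{ppa}
\text{find }p^*\in\CC\text{ such that }\ip{\A p^*+\lambda^{-1}(p^*-\hat x)}{p-p^*}\geq0\quad\forall p\in\CC .
\end{equation}
For $\lambda L<1$, this problem is strongly monotone. For larger $\lambda$ it can lose generalized monotonicity, so the usual methods come with no guarantee.

Problem (\ref{ppa}) is the MVIP in which $g$ is $\frac1{2\lambda}\|\cdot-\hat x\|^2$ plus the indicator of $\CC$, and here $\kappa=\lambda L$. For $\mu>0$, the function $g$ in (\ref{inst}) has this form up to an additive constant, with $\lambda=1/\mu$ and $\hat x=(-\lambda,0,0)$. Theorems \ref{upper} and \ref{lower} therefore give the following.

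\begin{corollary}
Let $\A$ satisfy {\rm(a)} and {\rm(b)}, let $\CC$ be nonempty, closed and convex with diameter at most $D$, and let $\lambda L\geq1$. An $\varepsilon$-solution of (\ref{ppa}) can be computed with $O((\lambda L)^3)$ evaluations of $\A$, times the logarithmic factor of Theorem \ref{upper}. If $\lambda L\geq c_2$ and $K\geq(\lambda L)^2$, every deterministic algorithm needs at least $c_1(\lambda L)^3/\ln^3(\lambda L)$ evaluations in the worst case.
\end{corollary}

\section{Conclusion}\label{sec5}
We have shown that a Lipschitz quasimonotone operator can be combined with any convex term of bounded domain, and that the resulting mixed variational inequality can be solved at a cost independent of the dimension. For deterministic algorithms this cost is given by (\ref{Phi}), up to logarithmic factors. Compared with the monotone case, the dependence on the accuracy is squared for convex $g$, and the dependence on the condition number is cubed at high accuracy. Two questions are left open. Our lower bound does not cover randomized algorithms. Also, Lemma \ref{cro} uses quasimonotonicity outside $\dom g$, and we do not know whether the same upper bound holds when $\A$ is given on $\dom g$ only.

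\end{document}
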